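# The Complexity of Inexact Alternating Least-Squares for CCA, Spectrum by Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least-squares for top-$k$ canonical correlation analysis (CCA) pays for inexact regressions and for normalizing its iterates. We determine the least possible total cost as a function of the leading correlations. We consider algorithms that use a black-box iterative least-squares solver, random vectors, vector updates and inner products of polylogarithmic precision. Scalar computation is free, and a threshold between the $k$-th and the next correlation is given. For every list of distinct leading correlations, the optimal cost is the value of an extremal problem in potential theory. This holds up to the cost of one normalization and logarithmic factors, which include the logarithm of the inverse separation. One algorithm attains this value without knowing the correlations, and the lower bound holds even if they are known. For a threshold in $[1/4,3/4]$, the worst-case cost is of order $(kS+k^{3/2}\sqrt{Sd})/\sqrt\Delta+k^2d$ in the same sense. Here $S$ is the cost of halving a regression error, $d$ is the dimension and $\Delta$ is the gap. The best earlier bound we know for such solvers is $(kS+k^2d)/\sqrt\Delta$.

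## 1 Introduction

CCA finds the most strongly correlated linear features of two views $X$ and $Y$ of a data set. With positive definite covariance matrices $C_{xx},C_{yy}$ and cross-covariance $C_{xy}$, it solves

$$\max\ \operatorname{tr}(\Phi^\top C_{xy}\Psi)\quad\text{subject to}\quad \Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k .$$

Alternating least-squares (ALS) avoids whitening by regressing each view on the other, inexactly, and normalizing the result. Let $\gamma$ be the relative gap after the $k$-th correlation. The truly alternating method of Xu and Li [1] takes time $\tilde O((kS+k^2d)/\gamma)$, and accelerated methods [4, 5, 6] take

$$\tilde O\big((kS+k^2d)/\sqrt\gamma\big).\tag{1}$$

The second term in (1) is caused by inexactness. With exact solves and exact arithmetic, one normalization at the end would do. An inexact solve puts a fresh error on the most correlated directions, acceleration amplifies it, and normalization removes it. An algorithm could instead solve more accurately, accelerate less, or remove only some directions. We ask which combination is best for given correlations, and what it costs.

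Our answer is a pricing rule. Amplifying one vector by a polynomial $p$ costs about $\deg p$ solves, plus about $\log^+|p(\sigma_l^2)|$ inner products for each larger correlation $\sigma_l$. Minimizing this price and summing over the $k$ wanted vectors gives a number $\mathcal E$, defined in Section 3. In the model of that section we prove the following, up to logarithmic factors.

- An algorithm that does not know the correlations has cost $\mathcal E+k^2$ (Theorem 1).
- For every list of distinct leading correlations, every algorithm satisfies $\text{cost}+k^2\gtrsim\mathcal E$ on some input with those correlations. It may use warm starts, any accuracy schedule and unlimited memory (Theorem 2).
- The worst case of $\mathcal E$ is explicit (Theorem 3). For thresholds in $[1/4,3/4]$ it improves (1) by a factor of up to $\sqrt{kd/S}$.

Sections 4–6 prove these theorems, and Section 7 contains the lemmas.

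## 2 Related Work

Globally convergent inexact ALS is due to Ge et al. [2] and Wang et al. [3]. Xu and Li [1] coupled the two updates and added momentum. Their analysis charges a warm-started solver for each reduction of its error, and we use the same accounting. The bound (1) was first obtained by Allen-Zhu and Li [4]. For noisy power iterations see [7] and, with momentum, [5, 6, 8].

The lower bounds of [9, 10] count matrix–vector products on particular hard spectra. They allow arbitrary processing between products, so they do not address normalization.

Our algorithm combines classical devices: selective orthogonalization [11], locking and polynomial filtering [12, 13], and van der Corput ordering of shifts [14]. It is well known in practice that filters trade products for orthogonalization. Potential theory has long been used to describe Krylov methods in exact arithmetic [15]. Greenbaum [16] showed that in finite precision the values of a polynomial near each eigenvalue matter. Musco, Musco and Sidford [17] asked whether such polynomials also govern lower bounds for linear systems. Theorem 2 is a statement of that kind for CCA, with deflation allowed at a price. Its proof is inspired by the data-rate theorem of control theory [18], by which stabilizing a system requires feedback equal to the logarithm of its unstable growth.

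## 3 Inexact Alternating Least-Squares

**Notations** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the canonical correlations, $\lambda_i=\sigma_i^2\le1$, and $(U,V)$ the top-$k$ canonical subspaces. Let $d=\max\{d_x,d_y\}$. We scale the views so that the spectra of $C_{xx}$ and $C_{yy}$ lie in $[1/\kappa,1]$. Norms and angles of vectors refer to these two matrices. The operator

$$M=C_{xx}^{-1}C_{xy}C_{yy}^{-1}C_{xy}^\top$$

is self-adjoint with eigenvalues $\lambda_i$. Applying it by two regressions is a *sweep*. A pair $(\Phi,\Psi)$ is an *$\epsilon$-solution* if both Gram matrices are within $\epsilon$ of $I_k$ in spectral norm and the largest principal angles to $U$ and $V$ have tangent at most $\epsilon$.

A threshold $\tau>0$ with $\lambda_{k+1}\le\tau<\lambda_k$ is given. It plays the role of the momentum parameter. Put $\Delta=\lambda_k-\tau$ and $\gamma=\Delta/\lambda_k$.

**Model** A *vector algorithm* holds vectors of the two views, starting from zero, and has four instructions.

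1. *Solver step, cost $w\ge1$.* Given $\psi$ and a start $\phi$, receive some $\phi'$ with $\|\phi'-\phi^*\|\le\frac12\|\phi-\phi^*\|$, where $\phi^*=C_{xx}^{-1}C_{xy}\psi$. The same is available with the views exchanged.
2. *Draw, cost 1.* Receive a standard Gaussian vector.
3. *Update, cost 1.* Form $\phi+\alpha\phi'$ within one view.
4. *Inner product, cost 1.* Receive the $C_{xx}$, $C_{yy}$ or $C_{xy}$ product of two vectors as a $b$-bit word.

Scalar computation and coin flips are free. With rounded scalars and a black-box solver, the ALS methods above fit this model. One unit of cost represents $O(d)$ arithmetic operations, so $w=S/d$. For accelerated gradient descent, $S=O(\operatorname{nnz}(X,Y)\sqrt\kappa)$ [1, Lemma 2].

Let $Q$ be an upper bound on $k$, $w$, $1/\tau$, $1/\Delta$ and a large absolute constant. Put $\Lambda=\log Q$ and $\delta=Q^{-2}$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(Qd\kappa/\epsilon)$.

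**The price of a spectrum** Let $\mathcal V$ be the set of continuous subharmonic functions $v:\mathbb C\to[0,\infty)$ that vanish on $[0,\tau]$ and have

$$m(v)=\limsup_{z\to\infty}\frac{v(z)}{\log|z|}<\infty .$$

The basic example is $v=\log^+|p|$ for a polynomial with $|p|\le1$ on $[0,\tau]$, for which $m(v)=\deg p$. For $1/Q\le x\le1$ define

$$J_x(v)=w\,m(v)+\sum_{l:\ \lambda_l>\tau+4x}\ \max_{[\lambda_l-\delta,\lambda_l+\delta]}v,\qquad E(x)=\inf\{J_x(v):v\in\mathcal V,\ v(\tau+x)=1\}.$$

Let $x_i$ be the power of two with $x_i/2<\lambda_i-\tau\le x_i$. The *price* is

$$\mathcal E=\sum_{i=1}^kE(x_i).$$

Chebyshev acceleration corresponds to the Green function $g$ of $[0,\tau]$ with pole at infinity, which satisfies $g(\tau+x)=\operatorname{arccosh}(1+2x/\tau)$. Taking $v=g/g(\tau+x)$ gives

$$E(x)\le C(w+k\Lambda)\sqrt{(\tau+x)/x},\qquad \mathcal E\le Ck(w+k\Lambda)/\sqrt\gamma .\tag{2}$$

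Thus $d\mathcal E$ never exceeds (1).

## 4 Selectively Deflated Alternating Least-Squares

The algorithm finds correlations from the top down, and uses those already found to plan its next filter. Let $(\vartheta_l,\phi_l)$, $l\le r$, be the approximate eigenpairs of $M$ locked so far.

**Algorithm 1 (SALS-CCA)** For $x=1,\frac12,\frac14,\dots$, while $r<k$, do the following.

1. Among $v\in\mathcal V$ with $v(\tau+x)=1$, minimize within a factor two
$$w\,m(v)+\sum_{\vartheta_l>\tau+5x}\max_{[\vartheta_l-\delta/2,\vartheta_l+\delta/2]}v .$$
By Lemma 1 we may take $v(z)=m\log a+\int\log|z-t|\,d\mu(t)$, where $\mu$ has mass $m$ and is carried by $[0,\tau]$ and these intervals.
2. Put $D=\lceil C_1\Lambda^2m\rceil$ for a large constant $C_1$. Let $z_t$ be the quantile of $\mu/m$ at the $t$-th van der Corput point $\frac12,\frac14,\frac34,\dots$. For $l\le r$ put $\rho_l=1+\max_{[\vartheta_l-\delta/2,\vartheta_l+\delta/2]}v$.
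3. To *filter* a vector $\phi$, do the following for $t=1,\dots,D$. Set $\phi\leftarrow a(M\phi-z_t\phi)$. Then set $\phi\leftarrow\phi-\langle\phi_l,\phi\rangle\phi_l$ for each $l\le r$ such that $\lceil m/\rho_l\rceil$ divides $t$ or $t=D$.
4. Draw $k-r$ vectors and orthonormalize them. Then, $T$ times, filter each vector and orthonormalize the block.
5. Apply Rayleigh–Ritz on this block to $M$ with the locked vectors deflated. Lock the pairs with Ritz value above $\tau+3x/8$.

Return the columns $\phi_l$ and $\psi_l=\vartheta_l^{-1/2}C_{yy}^{-1}C_{xy}^\top\phi_l$.

The working accuracy is $\zeta_0=\epsilon\exp(-C\log^3(Qd\kappa))$, and $T=\lceil\log_2(1/\zeta_0)\rceil$. Each regression uses $O(T)$ solver steps from zero, and words have $O(T)$ bits. Orthonormalization uses the Gram matrix. It discards singular directions below $\zeta_0$ and normalizes the others to accuracy $\zeta_0$.

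**Theorem 1** *For any data with $\lambda_{k+1}\le\tau<\lambda_k$, any $\epsilon\in(0,1)$ and any valid answers of the solver, SALS-CCA returns an $\epsilon$-solution with probability at least $0.9$. It uses words of $\tilde O(1)$ bits and has cost $\tilde O(\mathcal E+k^2)$.*

**Proof** Write $\Xi$ for factors of size $\exp(O(\log^2(Qd\kappa)))$. We maintain the following invariant at the start of stage $x$, for some $\zeta\ge\zeta_0$. There is a self-adjoint $\tilde M$, with an orthonormal eigenbasis satisfying $\tilde Me_i=\lambda_ie_i$, such that

$$\|\tilde M-M\|\le\zeta,\qquad \|\phi_l-e_l\|,\ |\vartheta_l-\lambda_l|\le\zeta\ \ (l\le r),\qquad\lambda_{r+1}\le\tau+x.\tag{3}$$

Initially $\tilde M=M$ and $\zeta=\zeta_0$. We show that a stage multiplies $\zeta$ by at most $\Xi$. Since (3) forces $x\ge\Delta$ while $r<k$, there are $O(\Lambda)$ stages. Our choice of $\zeta_0$ therefore keeps $\zeta\le\epsilon/\Xi$ throughout.

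*The block iteration.* Let $\mathcal S$ be the span of the $e_i$ with $i>r$ and $\lambda_i\ge\tau+x/4$. By Lemma 2, the filter applies, with error $\Xi\zeta$, an operator $B$ that is diagonal in the basis $(e_i)$. It kills $e_1,\dots,e_r$. For some $\beta\ge1$, its eigenvalues have modulus at most $\beta$ for $i>k$ and at least $2\beta$ on $\mathcal S$.

Discarding singular directions is a further perturbation of size $O(\zeta_0)$. So the spans of successive blocks satisfy $\mathcal Z_{t+1}=(B+F_t)\mathcal Z_t$ with $\|F_t\|\le\Xi\zeta$.

Let $\mathcal A\supseteq\mathcal S$ be the spectral subspace where $|B|>\beta$. Its dimension is at most $k-r$. By the standard bounds on extreme singular values of Gaussian matrices, with probability $1-O(1/Q)$ the space $\mathcal Z_0$ contains the graph of a map $G_0:\mathcal A\to\mathcal A^\perp$ with $\|G_0\|\le(Qd\kappa)^C$.

Let $B_1,B_2$ be the restrictions of $B$ to $\mathcal A,\mathcal A^\perp$, so that $\|B_1^{-1}\|\le1/\beta$ and $\|B_2\|\le\beta$. The image of the graph of $G_t$ is the graph of

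$$G_{t+1}=B_2G_tB_1^{-1}+O\big(\|F_t\|(1+\|G_t\|)^2\big).$$

By induction, $\|G_t\|\le\|G_0\|+1$ for $t\le T$. On $\mathcal S$ the first term contracts by $\frac12$, so $\|G_T|_{\mathcal S}\|\le2^{-T}\|G_0\|+\Xi\zeta$. Thus every unit vector of $\mathcal S$ is within $\zeta'=\Xi\zeta$ of $\mathcal Z_T$.

*Locking.* Let $M'$ be $\tilde M$ with its eigenvalues on $e_1,\dots,e_r$ replaced by zero. Step 5 applies $M'$ with error $O(\zeta')$. Number the computed Ritz values in decreasing order from $r+1$. The Courant–Fischer theorem gives $\vartheta_i\le\lambda_i+C\zeta'$, and also $\vartheta_i\ge\lambda_i-C\zeta'$ whenever $\lambda_i\ge\tau+x/4$. So the newly locked indices form a range $r<i\le r'$. This range contains every remaining $i$ with $\lambda_i>\tau+x/2$, and only indices with $\lambda_i>\tau+x/4$.

Consider a newly locked pair $(\vartheta,\phi)$. Let $\Pi$ project onto $\mathcal S$, and put $y=(M'-\vartheta)\phi$ and $\phi'=\phi-\Pi\phi$. The projection of $y$ on $\mathcal Z_T$ is $O(\zeta')$. Hence $\|\Pi y\|\le C\zeta'$ and $\|y\|\le2\|\phi'\|+C\zeta'$. Since $\phi'$ is within $C\zeta'$ of $\mathcal Z_T$,

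$$\tfrac x8\|\phi'\|^2\le|\langle\phi',y\rangle|\le C\zeta'(\|\phi'\|+\zeta').$$

Therefore $\|\phi'\|$ and $\|y\|$ are at most $CQ\zeta'$.

Orthonormalize the vectors $\Pi\phi_i$, declare them eigenvectors with eigenvalues $\lambda_i$, and compress $\tilde M$ to their orthogonal complement. This changes $\tilde M$ by an operator of rank at most $2k$ and norm at most $\Xi\zeta$. By Lidskii's theorem, the sorted spectra are within $\Xi\zeta$ in $\ell_1$. Deleting common entries from two sorted lists does not change their $\ell_1$ distance. So the unlocked eigenvalues can be reset to $\lambda_{r'+1},\lambda_{r'+2},\dots$ by another change of size $\Xi\zeta$. This restores (3) at $x/2$.

When $r=k$, the Davis–Kahan theorem with gap $\Delta$ shows that $\Phi$ is within angle $\Xi\zeta$ of $U$. Since $\lambda_k\ge1/Q$, the same holds for $\Psi$ and $V$. By (3), both Gram matrices are within $\Xi\zeta$ of $I_k$.

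*Cost.* By Lemma 2, a stage costs $\tilde O((k-r)E(x)+k^2)$. Every unlocked $i\le k$ has $x_i\le x$, so $E(x)\le CE(x_i)$ by Lemma 1(d). Hence $(k-r)E(x)\le C\mathcal E$, and we sum over the stages. ∎

**Remark** Every inner product above involves a locked vector or lies within a block. One covariance product per such vector therefore suffices, and the arithmetic on data and long vectors is $\tilde O(d(\mathcal E+k^2))$. This count excludes the scalar work of choosing the shifts in steps 1 and 2.

## 5 Lower Bound

**Theorem 2** *Fix $w$, $\tau$ and $1\ge\lambda_1>\dots>\lambda_k>\tau$, with consecutive $\lambda_l$ at least $1/Q$ apart. There are data with these leading values, $\lambda_{k+1}=\tau$, $\kappa=1$ and $d\le Q^C$, and there is a valid randomized solver, with the following property. Every vector algorithm with $b$-bit words and cost at most $\mathcal T$ that returns a $\frac12$-solution with probability at least $\frac12$ satisfies*

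$$\mathcal T+k^2\ \ge\ \frac{c\,\mathcal E}{b\,\Lambda^4}.$$

*The algorithm may know all correlations and use arbitrary real coefficients in its updates.*

**Proof** Put $q=Q^4$ and $\sigma=\sqrt\tau$. By (2), $\mathcal E\le q$, so we may assume $\mathcal T\le q$. Let $N\le\mathcal T/w$ bound the number of solver steps in a run. Let $n\le\mathcal T$ bound the number of steps and draws together, and let $W\le\mathcal T$ bound the number of inner products. We prove

$$\mathcal E\le C\Lambda^3\,(wN+bW+n\Lambda+k^2\Lambda),\tag{4}$$

which implies the theorem.

*Data and solver.* Let $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$ list $\sigma_1,\dots,\sigma_k$, followed by $q^6$ copies of each grid point $j\sigma/(8q^2)$, $0\le j\le8q^2$. Then $d\le9q^8$. The $2d$ samples

$$X=\sqrt{2d}\,[I,\,0],\qquad Y=\sqrt{2d}\,[\Sigma,\,(I-\Sigma^2)^{1/2}]$$

give $C_{xx}=C_{yy}=I$ and $C_{xy}=\Sigma$. By Markov's inequality for derivatives of polynomials,

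$$\max_{[0,\sigma]}|p|\le2\max_{\rm grid}|p|\qquad\text{if }\deg p\le2q.\tag{5}$$

Let $\Omega$ be a $d\times n$ standard Gaussian matrix. The $t$-th draw or step uses its column $\omega_t$, and a draw returns $\omega_t$.

For a step, let $e=\Sigma\psi-\phi$. If $e\ne0$, let the *scale* $\alpha_t$ be the power of two with $4\sqrt d\,\alpha_t\le\|e\|<8\sqrt d\,\alpha_t$, and return $\Sigma\psi+\alpha_t\omega_t$. If $e=0$ or $\|\omega_t\|>2\sqrt d$, return $\Sigma\psi$ instead and record scale zero. This solver is always valid.

Call $\Omega$ *good* if:

- all its columns have norm at most $2\sqrt d$;
- the block of rows belonging to each grid point has least singular value at least $q^3/2$;
- its first $k$ rows have Frobenius norm at most $q$.

This has probability at least $0.9$. Fix the algorithm's coins so that it succeeds with good $\Omega$ with probability at least $0.4$.

*A run is a linear circuit.* Put $r_t=e/\alpha_t+\omega_t$ for a step with nonzero scale, so that the answer is $\phi+\alpha_tr_t$. Put $r_t=\omega_t$ for all other $t\le n$. For good $\Omega$, the matrix $R=(r_1,\dots,r_n)$ has $\|R\|_F^2\le100nd$.

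Every vector held is a combination of earlier $r_t$, with coefficients determined by the instructions and the scales. Write $R_i,\Omega_i,\Phi_i$ for the $i$-th rows, viewed as columns. Then

$$A(s_i)R_i=\Omega_i,\qquad\Phi_i=OR_i,\qquad A(s)=I+L'-sL .\tag{6}$$

Here $O$ is $k\times n$, the matrices $L,L'$ are strictly lower triangular, and $L$ has at most $N$ nonzero rows. In particular $\det A(s)=1$. The matrix $L$ links opposite views, $L'$ links equal views, and $O$ uses one view. So for a diagonal sign matrix $J$ we have $A(-s)=JA(s)J$ and $OJ=O$.

There are at most $2^{bW}$ instruction sequences. Fix one, together with the scales before step $t$. Then the $i$-th coordinate of $e$ is $p(s_i)^\top\Omega_i$ for a fixed vector polynomial $p$ of degree at most $n$. Let $Z=\max_{\rm grid}\|p\|$. For good $\Omega$, (5) and Chebyshev's growth bound give

$$Z\le\|e\|\le4\sqrt{nd}\,(4/\sigma)^nZ .$$

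This leaves at most $q^2$ values for $\alpha_t$. Hence some fixed circuit $(A,O)$ occurs, with good $\Omega$ and success, with probability at least

$$0.4\cdot2^{-bW}q^{-2n}.\tag{7}$$

Fix this circuit.

*The circuit defines an element of $\mathcal V$.* Put $P=q^{-10}I+q^4O^\top O$ and

$$u(z)=\tfrac12\log\det\big(A(z)^*A(z)+P\big)=\tfrac12\log\det\big(I+A(z)^{-*}PA(z)^{-1}\big)\ \ge0 .$$

By the Cauchy–Binet formula, $e^{2u}$ is a sum of squared moduli of polynomials of degree at most $N$. So $u$ is subharmonic with growth at most $N\log|z|+O(1)$. It is also even.

In a successful run, $\|\Phi\|\le2$ and the first $k$ rows of $\Phi$ have least singular value at least $\frac12$. Applying (6) to the block of a grid point $s$ gives

$$\|OA(s)^{-1}\|\le4q^{-3},\qquad\|A(s)^{-1}\|\le20\sqrt{nd}\,q^{-3}\le q^2.\tag{8}$$

Thus $\operatorname{tr}(A^{-\top}PA^{-1})\le1$ on the grid, and (5) applied to $e^{2u}$ gives $u\le1$ on $[0,\sigma]$. Consequently

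$$v(\lambda)=\max\{u(\sqrt\lambda)-1,\,0\}$$

belongs to $\mathcal V$, and $m(v)\le N/2$.

*Growth must be paid for by feedback.* Let $P_0=q^{-10}I+O^\top O$. On the event counted in (7), $\sum_{l\le k}R_l^\top P_0R_l\le1+2k$. The vectors $A(\sigma_l)^{-1}\Omega_l$, which equal $R_l$ on that event, are independent Gaussians. For each of them,

$$\mathbb E\,e^{-R_l^\top P_0R_l/2}=\det\big(A(\sigma_l)^\top A(\sigma_l)+P_0\big)^{-1/2}\le q^{2k}e^{-u(\sigma_l)}.$$

The inequality holds because passing from $P_0$ to $P$ multiplies a summand of rank at most $k$ by $q^4$. By Markov's inequality, the event has probability at most $\exp(Ck^2\Lambda-\sum_lu(\sigma_l))$. Comparison with (7) yields

$$\sum_{l\le k}u(\sigma_l)\le bW+Cn\Lambda+Ck^2\Lambda .$$

By (8) and Lemma 3, the variation of $u$ on $[0,2]$ is at most $Cn\Lambda$. The intervals $[\lambda_l-\delta,\lambda_l+\delta]$ are disjoint. Therefore, for every $x$,

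$$J_x(v)\le wN+bW+Cn\Lambda+Ck^2\Lambda.\tag{9}$$

*Success forces growth.* Let $x$ be such that the number $k_x$ of indices with $x_i=x$ is positive. On the disc $\mathcal D=\{|\lambda-\tau-3x/4|\le x/2\}$ put

$$F(\lambda)=q^2OA(\sqrt\lambda)^{-1},\qquad H=\max_{\lambda\in\mathcal D}u(\sqrt\lambda).$$

The function $F$ is analytic, and its singular values satisfy $\sum_j\log^+s_j(F)\le H$. The $k_x$ values $\lambda_i$ lie in the concentric disc of half the radius. In a successful good run $\Phi_i=q^{-2}F(\lambda_i)\Omega_i$, so $H\ge\log(q/2)\ge2$.

If $H\le q$, Lemma 4 gives a projector $\Pi$ of corank at most $CH\Lambda^2$ with $\|\Pi F(\lambda_i)\|\le\sqrt q$ for these $i$. Then $\sum_i\|\Pi\Phi_i\|^2\le1/q$. Every combination of the $\Phi_i$ with a unit coefficient vector has norm at least $\frac12$, so none lies in the range of $\Pi$. Hence $k_x\le CH\Lambda^2$. This is also true if $H>q$.

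So $v\ge H/2\ge ck_x/\Lambda^2$ somewhere in $\mathcal D$, and Lemma 1(d) gives $k_xE(x)\le C\Lambda^2J_x(v)$. Insert (9) and sum over the $O(\Lambda)$ values of $x$ to obtain (4). ∎

**Remark** The proof uses nothing about an inner product except its length. It remains valid if each is replaced by any $b$-bit function of the data and of all solver errors, including future ones.

## 6 Worst-Case Complexity

**Theorem 3** *Let $\mathcal E^*=(kw+k^{3/2}w^{1/2})/\sqrt\Delta+k^2$. Every spectrum has $\mathcal E\le C\mathcal E^*$. Conversely, let $\tau\in[\frac14,\frac34]$, $\Delta\le\frac18$ and $Q\ge k^2/\Delta$. Then some spectrum with $\lambda_k=\tau+\Delta$ satisfies the hypothesis of Theorem 2 and has $\mathcal E+k^2\ge c\,\mathcal E^*/\Lambda$.*

**Proof** For $x\le\frac12$, apply Lemma 5(a) with $\ell$ the point of $[2x,1]$ nearest to $w/k$. This gives

$$E(x)\le C\big((w+\sqrt{wk})/\sqrt x+k\big).$$

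Lemma 1(d) extends this to $x=1$. Since $x_i\ge\Delta$, the first claim follows.

For the converse, there is nothing to prove if $k>w/(32\Delta)$, because then $\mathcal E^*\le Ck^2$. If $k<64w$, space all $\lambda_i$ evenly in $[\tau+\Delta,\tau+2\Delta)$. Lemma 1(d) gives $E(x_i)\ge cw/\sqrt\Delta$, which suffices.

Otherwise, place $\lceil k/2\rceil$ values evenly in that interval, so that they have $x_i\le4\Delta$. Place the others at $\tau+w/j$ for consecutive integers $j$ from $\lfloor16w\rfloor$ to some $j_*\in[k/2,k]$. All values are at least $1/Q$ apart.

Put $\ell=w/j_*$, so that $32\Delta\le\ell\le\frac1{32}$. For $y\in[\ell,\frac1{16}]$, the number $w/\lfloor w/y\rfloor$ lies in $[y,y+2y^2/w]$. Lemma 5(b) now gives $E(x_i)\ge c\sqrt{wk/\Delta}/\Lambda$ for each of the lowest $\lceil k/2\rceil$ values. ∎

**Remark** Setting $w=S/d$ and multiplying by $d$ gives the bound in the abstract.

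Inequality (4) also explains the second term of (1). Suppose that $k$ and $1/\Delta$ exceed a sufficiently high power of $\Lambda$, and that an algorithm with polylogarithmic words always uses $\tilde O(k/\sqrt\Delta)$ steps and draws. Apply (4) to the last spectrum, with $w$ equal to $k$ divided by a large enough power of $\Lambda$. The algorithm must then take $\tilde\Omega(k^2/\sqrt\Delta)$ inner products. Up to logarithms, this is one full Gram matrix per accelerated iteration.

## 7 Lemmas

We use standard facts of potential theory from [19].

**Lemma 1** *Let $1/Q\le x\le1$, and let $K$ be the union of $[0,\tau]$ and finitely many nondegenerate closed intervals in $[\tau+3x,2]$. Every nonzero $v\in\mathcal V$ has a majorant $\hat v\in\mathcal V$, equal to $v$ on $K$, of the form*

$$\hat v(z)=m\log a+\int\log|z-t|\,d\mu(t),$$

*where $\mu\ge0$ is carried by $K$ and has mass $m=m(v)$. Moreover:*

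*(a) $\hat v\le mg$ and $\frac12\le a\le6Q$.*

*(b) $\hat v(z)\le C\hat v(\tau+x)$ for $|z-\tau|\le8x$, and $\hat v\ge c\,\hat v(\tau+x)$ on $[\tau+x/4,\tau+2x]$.*

*(c) On $[0,2]$, the function $\tilde v(\lambda)=\hat v(\lambda+iQ^{-10})$ dominates $\hat v$, has variation at most $Cm\Lambda$, and is at most $mQ^{-4}+\max_{[\lambda-\delta/4,\lambda+\delta/4]}\hat v$. On $[0,\tau]$ it is at most $mQ^{-4}$.*

*(d) $E(x)v(z)\le CJ_x(v)$ for $|z-\tau|\le8x$. Also $E(x)\le CE(x')$ for $1/Q\le x'\le x$, and $E(x)\ge w/g(\tau+x)$.*

**Proof** Off $K$, let $\hat v$ be the bounded solution of the Dirichlet problem with data $v$, plus $m$ times the Green function of $K$. The maximum principle gives $\hat v\ge v$. So $\hat v$, extended by $v$ on $K$, is continuous and subharmonic. The Riesz representation gives the stated form.

(a) The maximum principle gives $\hat v\le mg$. On $[0,\tau]$ we have $m\log a=-\int\log|\lambda-t|\,d\mu(t)$. The integrand is at most $\log2$, and its average over $\lambda\in[0,\tau]$ is at least $\log(\tau/2)-1$.

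(b) Apply Harnack's inequality in $\mathbb C\setminus((-\infty,\tau]\cup[\tau+3x,\infty))$, which is a fixed domain after rescaling. For the upper bound, first move $z$ vertically until $|\operatorname{Im}z|\ge x$. This can only increase $\hat v$.

(c) Domination and variation follow from the same properties of the kernel. The function $\tilde v$ is the Poisson average of $\hat v$ on the real line. By (a), the points farther than $\delta/4$ from $\lambda$ contribute at most $Cm\Lambda Q^{-10}/\delta$. On $[0,\tau]$, use (a) and $g(\lambda+iQ^{-10})\le C(Q^{-10}/\tau)^{1/2}$.

(d) Take for $K$ the intervals that occur in $J_x$, together with $[0,\tau]$. Then $E(x)\hat v(\tau+x)\le J_x(\hat v)=J_x(v)$, and (b) gives the first claim. For the second, take $z=\tau+x'$ and use $J_x\le J_{x'}$. The third follows from (a). ∎

**Lemma 2** *Assume (3) with $\zeta\le1/\Xi$. On vectors of norm at most 2, the filter costs $\tilde O(E(x)+k)$ and applies, with error $\Xi\zeta$, the operator $B$ given by $Be_i=0$ for $i\le r$ and $Be_i=p(\lambda_i)e_i$ for $i>r$, where $p(\lambda)=\prod_{t\le D}a(\lambda-z_t)$. For some $\beta\ge1$,*

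$$|p|\le\beta\ \text{ on }[0,\tau],\qquad|p|\ge2\beta\ \text{ on }[\tau+x/4,\tau+2x].$$

**Proof** Since $\zeta\le\delta/4$, the objective of step 1 is at most $J_x$. Lemma 1(b) gives $\rho_l\le C$ when $\vartheta_l\le\tau+5x$. Thus

$$wm+\sum_{l\le r}\rho_l\le2E(x)+Ck .$$

By (2) and Lemma 1(a), $c/\Lambda\le m\le Q^2$. So $D/m$ lies between $C_1\Lambda^2$ and $2C_1\Lambda^2$. The filter makes $D$ sweeps and at most $D\rho_l/m+1$ deflations against $\phi_l$, which gives the cost.

The first $D$ van der Corput points have unnormalized discrepancy $O(\log 2D)$. By Koksma's inequality [20], for any range $I\subseteq\{1,\dots,D\}$ of consecutive indices and any $f$ of bounded variation,

$$\Big|\sum_{t\in I}f(z_t)-\frac{|I|}m\int f\,d\mu\Big|\le C\Lambda\operatorname{Var}f .$$

Taking $f(t)=\log|\lambda+iQ^{-10}-t|$ gives, for $\lambda\in[0,1]$,

$$\prod_{t\in I}|a(\lambda-z_t)|\le\exp\big(|I|\,\tilde v(\lambda)/m+C_2\Lambda^2\big),\tag{10}$$

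where $C_2$ does not depend on $C_1$. By Lemma 1(c), $|p|\le\beta:=\exp(C_2\Lambda^2+1)$ on $[0,\tau]$.

For $\lambda\in[\tau+x/4,\tau+2x]$, use $f(t)=\log\max\{|\lambda-t|,x/4\}$, which equals $\log|\lambda-t|$ on the support of $\mu$. Lemma 1(b) gives $\log|p(\lambda)|\ge(cC_1-C)\Lambda^2$. This exceeds $\log2\beta$ for large $C_1$.

Consider the ideal filter, which uses $\tilde M$ and $e_l$ exactly. It equals $B$. Every consecutive portion of it has norm at most $e^{C\Lambda^2}$, for the following reasons.

- On unlocked $e_i$ we have $\tilde v(\lambda_i)\le C$, and (10) applies.
- On a locked $e_l$, the portion either contains a deflation against $e_l$ and gives zero, or has at most $m/\rho_l+1$ sweeps. In the latter case use (10), the bound $\tilde v(\lambda_l)\le\rho_l$ from Lemma 1(c), and the bound $12Q$ for one factor.

Each of the $Q^{O(1)}$ actual operations differs from the ideal one by at most $CQ\zeta(1+\|\phi\|)$. Propagating these errors through the ideal filter, by induction on the operations, bounds the total by $\Xi\zeta$. ∎

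The next lemma limits what an algorithm can gain from very accurate solves.

**Lemma 3** *Let $A(s)=A(0)-sL$ be a real $n\times n$ pencil with determinant 1. Suppose $\|A(s)^{-1}\|\le q^2$ at $s=0$ and at some $s=\sigma\in[1/q,1]$, and let $P\succeq q^{-10}I$. Then $\log\det(A(s)^\top A(s)+P)$ has variation at most $Cn\log q$ on $[0,2]$.*

**Proof** At $s=0$ and $s=\sigma$, the singular values of $A(s)$ have product 1 and are at least $q^{-2}$. So $\prod_j(1+s_j(A(s)))\le(2q^2)^n$. Since $\sigma L=A(0)-A(\sigma)$, Weyl's inequality $s_{2j-1}(\sigma L)\le s_j(A(0))+s_j(A(\sigma))$ gives

$$\prod_j(1+s_j(L))\le q^{Cn}.\tag{11}$$

Put $\eta=q^{-5}$ and $\mathbf D=\operatorname{diag}(\eta I,P/\eta)\succeq\eta I$. Write

$$\begin{pmatrix}0&A(s)\\A(s)^\top&0\end{pmatrix}=\mathbf H-s\mathbf L .$$

A Schur complement shows that $f(s)=\det(A(s)^\top A(s)+P)$ equals $\pm\det(\mathbf H-i\mathbf D-s\mathbf L)$. It has at most $2n$ zeros, which are nonreal and come in conjugate pairs.

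Let $z_1,\dots,z_j$ be the zeros with $-1\le\operatorname{Im}z<0$. Their reciprocals are eigenvalues of $(\mathbf H-i\mathbf D)^{-1}\mathbf L$. So there are a matrix $\mathbf W$ with $j$ orthonormal columns and a matrix $\mathbf Z$ with eigenvalues $z_1,\dots,z_j$ such that $(\mathbf H-i\mathbf D)\mathbf W=\mathbf L\mathbf W\mathbf Z$. The Hermitian matrix $\mathbf E=\mathbf W^*\mathbf L\mathbf W$ then satisfies

$$\mathbf E\mathbf Z-\mathbf Z^*\mathbf E=-2i\,\mathbf W^*\mathbf D\mathbf W .$$

Since $-i\mathbf Z$ is stable, Lyapunov's theorem gives $\mathbf E\succ0$. The imaginary part of $\mathbf E^{1/2}\mathbf Z\mathbf E^{-1/2}$ is $-\mathbf E^{-1/2}\mathbf W^*\mathbf D\mathbf W\mathbf E^{-1/2}$. Hadamard's inequality in a Schur basis, followed by interlacing and (11), gives

$$\prod_{t\le j}|\operatorname{Im}z_t|\ge\eta^j/\det\mathbf E\ge q^{-Cn}.$$

Finally, $\log|s-z|$ has variation at most $2\log(1+2/|\operatorname{Im}z|)$ on $[0,2]$. Sum this over all zeros. ∎

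**Lemma 4** *Let $F$ be a matrix function, analytic on the closed unit disc, with $\sum_j\log^+s_j(F(z))\le H\le q$ there. For large $q$, some orthogonal projector $\Pi$ of corank at most $CH\log^2q$ satisfies $\|\Pi F(z)\|\le\sqrt q$ for $|z|\le\frac12$.*

**Proof** Put $\eta=1/(4\log q)$. Suppose that $\|\Pi F\|\le e^h$ on $|z|\le\rho$, with $h>\frac12\log q$. We start from $\Pi=I$, $h=H$ and $\rho=1$.

Take $p=\lceil2h/\eta\rceil$ equally spaced nodes on the circle of radius $(1-\eta)\rho$. At each node, $\Pi F$ has at most $4H/h$ singular values above $e^{h/4}$. Remove all the corresponding left singular vectors from the range of $\Pi$, and call the new projector $\Pi'$. The corank grows by at most $12H/\eta$, and $\|\Pi'F\|\le e^{h/4}$ at the nodes.

On the smaller disc, $\Pi'F$ differs from its Taylor polynomial of degree $p-1$ by at most $e^h(1-\eta)^p/\eta\le1$. Discrete Fourier inversion at the nodes bounds each of the $p$ terms of this polynomial by $e^{h/4}+1$. Hence, on that disc,

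$$\|\Pi'F\|\le p(e^{h/4}+1)+1\le e^{h/2},$$

because $p\le17h^2$ and $h$ is large.

After at most $\log_2q$ rounds we have $h\le\frac12\log q$, and the radius is still at least $\frac12$. ∎

**Lemma 5** *(a) If $2x\le\ell\le1$, then $E(x)\le C(w+k\ell)/\sqrt{x\ell}$.*

*(b) Let $\tau\in[\frac14,\frac34]$ and $8x\le\ell\le\frac1{16}$. Suppose that $[\tau+y,\tau+y+2y^2/w]$ contains some $\lambda_l$ for every $y\in[\ell,\frac1{16}]$. Then $E(x)\ge cw/(\Lambda\sqrt{x\ell})$.*

**Proof** (a) Compose the Green function of $[-1,1]$ with $1+(\lambda-\tau)(\tau+\ell-\lambda)/2$. The result lies in $\mathcal V$, has $m=2$, and vanishes on $[\tau+\ell,2]$. It is at most $\ell$ on $[\tau,\tau+\ell]$ and at least $c\sqrt{x\ell}$ at $\tau+x$. Normalize it at that point.

(b) Take $v=\hat v$ as in Lemma 1(d), normalized so that $v(\tau+x)=1$. For $\ell'\in[\ell,2\ell]$, the map $t=1/(y-x)$ sends $(-\infty,0]\cup[\ell',\infty]$ onto an interval containing 0. Pull back its arcsine law to a probability measure $\nu$, which has density

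$$\frac{\sqrt{x(\ell'-x)}}{\pi\,|y-x|\sqrt{y(y-\ell')}} .$$

For $z\neq x$ we have

$$\log|y-z|-\log|x-z|=\log|t-(z-x)^{-1}|-\log|t| .$$

The arcsine average of $\log|t-\cdot|$ is minimal on its interval, and in particular at 0. So the $\nu$-average of the right side is nonnegative. It follows that $v(\tau+x)\le\int v(\tau+y)\,d\nu(y)$.

Now average over $\ell'\in[\ell,2\ell]$. For $y\ge\ell$, the average of $(y-\ell')^{-1/2}\mathbf 1_{\ell'<y}$ is at most $4/\sqrt y$. Therefore

$$1\le4\sqrt{x\ell}\int_{y\le0\ \text{or}\ y\ge\ell}v(\tau+y)\,\frac{dy}{y^2}.$$

The integrand vanishes on $[-\frac14,0]$. By Lemma 1(a), the ranges $y\le-\frac14$ and $y\ge\frac1{16}$ contribute at most $Cm$.

Cover $[\ell,\frac1{16}]$ by consecutive cells $[y,y+2y^2/w]$. Each has weight $\int dy/y^2\le2/w$ and contains some $\lambda_l-\tau$. On that cell, $v$ is at most $\tilde v(\lambda_l)$ plus the variation of $\tilde v$ over the cell. Each $\lambda_l$ serves at most two cells and is charged in $J_x$. By Lemma 1(c), the cells contribute at most $C(J_x(v)+m\Lambda)/w$.

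Since $m\le J_x(v)/w$, we conclude that $1\le C\Lambda\sqrt{x\ell}\,J_x(v)/w$. ∎

## 8 Conclusion

For distinct leading correlations, $\mathcal E$ is the complexity of CCA by vector algorithms with a black-box solver, up to logarithms and one normalization. It is attained by a filter planned from the correlations already found, with each direction deflated as often as the filter makes it grow.

The lower bound is an oracle bound, and it is worst-case over the correlations below $\tau$. It does not cover exact solves, solvers whose error is a fixed linear map, or algorithms that work on individual coordinates, such as sketching and fast matrix multiplication. For repeated correlations we prove only the upper bound. The logarithmic factors were not optimized, and we report no experiments.
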